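\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ham}{\mathcal{H}}

\title[A Short Existence Proof for Prediction Market Making]{A Short Proof of Classical Solvability for Optimal Market Making in Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feil and Nendel showed that the Hamilton--Jacobi--Bellman equation of a market maker in a prediction market has a unique bounded classical solution. Their assumptions include bounded order intensities and, in the latent belief variable, uniform ellipticity, H\"older continuous coefficients, and a terminal penalty of class $C^{2+\alpha}$. We give a short analytic proof of this theorem in full. The increments of the Picard iterates decay factorially in the supremum norm and grow at most exponentially in the Schauder norm, so by interpolation they are summable in the H\"older norm. No mild solution, stochastic calculus, or uniform H\"older estimate is needed. The only result we take from parabolic theory is the solvability theorem for a scalar linear equation, which the original proof also uses.
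\end{abstract}

\maketitle

\section{Introduction}

This article gives a short proof that the Hamilton--Jacobi--Bellman (HJB) equation for market making in prediction markets is classically well posed, under the ellipticity and H\"older assumptions of \citet[Theorem 3.5]{FN}. The optimal quotes are read off from the solution of this equation, so the solution of the control problem rests on this theorem.

\subsection{Market Making in Prediction Markets}
The control-theoretic study of market making goes back to \citet{HS} and \citet{AS}. With the inventory limits of \citet{GLF}, the HJB equation becomes a finite system indexed by the inventory; see also \citet{Gueant}.

\citet{FN} adapt this framework to a contract that settles at zero or one. Its price is a martingale in $(0,1)$, obtained by transforming a latent diffusion. The price cannot be eliminated from the HJB equation, which is therefore a semilinear parabolic system.

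\subsection{Classical Solutions to Semilinear Systems}
The natural way to solve such a system is to freeze the nonlinearity and iterate. The difficulty is a mismatch of norms. The nonlinearity is Lipschitz in the supremum norm, so the iterates converge uniformly. The linear theory, however, requires H\"older continuous data, and uniform limits need not be H\"older continuous.

Earlier proofs close this gap with an additional regularity estimate. \citet{FN} construct a mild solution as a fixed point of a Feynman--Kac operator in a weighted norm. Using estimates for the stochastic flow, they bound the spatial H\"older seminorms of the iterates uniformly and then derive H\"older continuity in time. Finally, they apply the linear theory and identify mild and classical solutions by It\^o's formula.

The closest general result we know is due to \citet[Propositions 2.1 and 2.3]{BS}, who treat reaction--diffusion systems whose diffusion coefficients are locally Lipschitz in time and space. They use the same kind of fixed point and obtain a uniform H\"older bound from an interior estimate of Krylov--Safonov type. Factorial bounds for Picard iterates appear in related problems as well. \citet[proof of Theorem 2]{Sh} combines them with estimates for a Green function. \citet{LMW} apply them to a fully nonlinear equation, within a bounded subset of a H\"older space whose invariance follows from the Krylov--Safonov estimate.

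\subsection{Main Contributions}
We show that the additional estimate is unnecessary. Let $v_n$ denote the iterates. The maximum principle and the linear theorem give, respectively,
\[
 \|v_{n+1}-v_n\|_\infty\le C\,\frac{(KT)^n}{n!}
 \qquad\text{and}\qquad
 |v_n|_{2+\alpha}\le B^n .
\]
The second bound is crude, but it suffices: by interpolation, the H\"older norm of $v_{n+1}-v_n$ is at most an exponential divided by $(n!)^{1-\alpha}$, and this is summable. The same maximum principle identifies the limit and proves uniqueness.

The resulting proof of Theorem~\ref{thm:main} works on the whole time interval at once. It uses no probability, weighted norm, invariant set, compactness argument, or kernel estimate. It also does without the Lipschitz continuity of the volatility, which \citet{FN} need for the stochastic flow. From parabolic theory we quote only \citet[Theorem 9.2.3]{Krylov}, as they do. For completeness, we add a brief proof of their verification theorem, under their assumptions and by the standard martingale argument.

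The model, the change to the latent variable, and the frozen iteration are taken from \citet{FN}, and the other ingredients are classical. The factorial bound is that of the Picard--Lindel\"of theorem. Pairing convergence in a weak norm with a bound in a strong norm is a standard device \citep[Chapter 2]{Majda}, and letting the strong norm grow when the convergence is fast is familiar from Nash--Moser schemes \citep{Moser}. Our contribution is to observe that this last idea, applied to the plain Picard iteration, replaces the regularity analysis of the mild solution.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} closes with a comment on the method. Appendices~\ref{app:aux} and~\ref{app:main} prove Theorem~\ref{thm:main}, and Appendix~\ref{app:ver} contains the verification argument.

\section{Market Model and Control Problem}\label{sec:model}

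We recall the setting of \citet[Section 2]{FN}. The stochastic objects in this section enter only the verification theorem.

\subsection{The Model}
Fix a horizon $T>0$, a trade size $\Delta>0$, and the inventory grid $\Q:=\{-Q,-Q+\Delta,\dots,Q\}$, where $Q$ is a positive multiple of $\Delta$. The index $\circ\in\{b,a\}$ stands for the bid or the ask side. We put $\epsilon_b:=1$ and $\epsilon_a:=-1$, so that
\[
 S(q):=\big\{\circ\in\{b,a\}: q+\epsilon_\circ\Delta\in\Q\big\}
\]
is the set of sides on which the market maker can trade at inventory $q$.

Given an increasing map $f\colon\R\to(0,1)$ and a volatility $\sigma\colon[0,T]\times\R\to(0,\infty)$, set
\[
 g:=\frac{f''}{f'},\qquad a:=\frac{\sigma^2}{2},\qquad \varsigma\big(t,f(x)\big):=f'(x)\sigma(t,x).
\]
The latent belief solves $dL_s=-a(s,L_s)g(L_s)\,ds+\sigma(s,L_s)\,dW_s$ for a Brownian motion $W$. The price $p_s:=f(L_s)$ then satisfies $dp_s=\varsigma(s,p_s)\,dW_s$.

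A strategy is a predictable pair of quotes $\pi=(\pi^b,\pi^a)$ in $[0,1]^2$. Let $M^b$ and $M^a$ be Poisson random measures on $[0,T]\times[0,\infty)$ with Lebesgue compensator, independent of each other and of $W$. All three are taken with respect to one filtration satisfying the usual conditions. The execution process $N^\circ$ counts the atoms $(s,y)$ of $M^\circ$ with $\circ\in S(q_{s-})$ and $y\le\Lambda^\circ(s,p_s,\pi_s^\circ)$, where $\Lambda^\circ$ is a given intensity function. Inventory and cash follow
\[
 dq_s=\Delta\,(dN^b_s-dN^a_s),\qquad dX_s=\Delta\,(\pi_s^a\,dN^a_s-\pi^b_s\,dN_s^b).
\]

\subsection{The Optimization Problem}
Let $\gamma>0$ be the running risk aversion and $\Phi$ the terminal penalty. Starting at time $t$ from price $p$, inventory $q$, and cash $\xi$, the market maker maximizes
\[
 J(t,p,q,\xi;\pi):=\E\bigg[X_T+q_Tp_T+\Phi(p_T,q_T)-\gamma\int_t^Tq_s^2\varsigma(s,p_s)^2\,ds\bigg].
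\]

\subsection{The Hamilton--Jacobi--Bellman Equation}
Let $G^\circ(p,\pi):=\epsilon_\circ(p-\pi)$ and
\[
 H^\circ(t,p;z):=\Delta\sup_{\pi\in[0,1]}\Lambda^\circ(t,p,\pi)\big(G^\circ(p,\pi)-z\big).
\]
Writing the value as $\xi+qp+V(t,p,q)$ leads to
\begin{equation}\label{eq:HJB}\tag{HJB}
 \partial_tV+\tfrac12\varsigma^2\partial^2_{pp}V=\gamma q^2\varsigma^2-\sum_{\circ\in S(q)}H^\circ\big(t,p;z_\circ(t,p,q)\big)
\end{equation}
on $[0,T)\times(0,1)\times\Q$, where
\[
 z_\circ(t,p,q):=\frac{V(t,p,q)-V(t,p,q+\epsilon_\circ\Delta)}{\Delta},
\]
together with
\begin{equation}\label{eq:TC}\tag{TC}
 V(T,p,q)=\Phi(p,q).
\end{equation}
A \emph{classical solution} is a function that satisfies these equations pointwise, is of class $C^{1,2}$ for $t<T$, and is bounded and continuous up to $t=T$. No bound on its derivatives is required.

\section{Main Results}\label{sec:main}

The following conditions are in force throughout.

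\begin{assumption}[Global Assumptions]\label{ass:global}\
\begin{enumerate}
\item[(A1)] $f\in C^2(\R)$, $f'>0$, $f(\R)=(0,1)$, and $g$ is bounded and Lipschitz.
\item[(A2)] $\sigma$ is continuous and bounded.
\item[(A3)] $\Lambda^b$ and $\Lambda^a$ map $[0,T]\times(0,1)\times[0,1]$ continuously into $[0,\bar\Lambda]$ for some $\bar\Lambda>0$.
\item[(A4)] $\Phi\colon(0,1)\times\Q\to\R$ is bounded and continuous.
\end{enumerate}
\end{assumption}

\subsection{Existence and Uniqueness of a Classical Solution}
Let $\alpha\in(0,1)$ and $D:=[0,T]\times\R$. For a function $u$ on $D$, put
\begin{gather*}
 [u]_\alpha:=\sup_{(t,x)\ne(s,y)}\frac{|u(t,x)-u(s,y)|}{(|t-s|^{1/2}+|x-y|)^\alpha},
 \qquad |u|_\alpha:=\|u\|_\infty+[u]_\alpha,\\
 |u|_{2+\alpha}:=\|u\|_\infty+\|\partial_xu\|_\infty+|\partial^2_{xx}u|_\alpha+|\partial_tu|_\alpha .
\end{gather*}
These norms define the Banach spaces $C^{\alpha/2,\alpha}(D)$ and $C^{1+\alpha/2,2+\alpha}(D)$. Their time-independent elements form $C^\alpha(\R)$ and $C^{2+\alpha}(\R)$. For functions that also depend on $q\in\Q$, we take the maximum of the norms over $q$.

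\begin{assumption}[H\"older Data]\label{ass:holder}
For some $\alpha\in(0,1)$,
\begin{enumerate}[(i)]
\item $a\in C^{\alpha/2,\alpha}(D)$ and $\inf_D a>0$,
\item the functions $\Lambda_f^\circ(t,x,\pi):=\Lambda^\circ(t,f(x),\pi)$ satisfy $\sup_{\pi}[\Lambda^\circ_f(\,\cdot\,,\pi)]_\alpha<\infty$ for $\circ\in\{b,a\}$,
\item the function $\varphi(x,q):=\Phi(f(x),q)$ belongs to $C^{2+\alpha}(\R\times\Q)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:global} and~\ref{ass:holder}, the problem \eqref{eq:HJB}, \eqref{eq:TC} has exactly one classical solution $V$. The function $v(t,x,q):=V(t,f(x),q)$ satisfies
\[
 v\in C^{1+\alpha/2,2+\alpha}(D\times\Q)\subset C^{\alpha/2,\alpha}(D\times\Q).
\]
\end{theorem}

Both assumptions are implied by Assumption~3.4 of \citet{FN}, so Theorem~\ref{thm:main} contains their Theorem~3.5. The proof is in Appendix~\ref{app:main}. It takes place in the latent variable, which we now introduce.

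Since $f$ is a $C^2$-diffeomorphism from $\R$ onto $(0,1)$, the substitution $p=f(x)$ and its inverse preserve boundedness, continuity, and $C^{1,2}$-regularity. By the chain rule, $\partial^2_{xx}v-g\,\partial_xv=(f')^2\partial^2_{pp}V$. Hence $V$ is a classical solution to \eqref{eq:HJB}, \eqref{eq:TC} if and only if $v$ is a classical solution to
\begin{equation}\label{eq:CP}\tag{CP}
 Pv=\Ham v,\qquad v(T,\,\cdot\,)=\varphi .
\end{equation}
Here $P:=\partial_t+a\,\partial^2_{xx}-ag\,\partial_x$ and, with $(t,x)$ suppressed,
\begin{equation}\label{eq:H}
 \Ham u(q):=2\gamma q^2a\,(f')^2-\sum_{\circ\in S(q)}\sup_{\pi\in[0,1]}\Lambda_f^\circ(\pi)\big[\epsilon_\circ\Delta(f-\pi)+u(q+\epsilon_\circ\Delta)-u(q)\big].
\end{equation}

\begin{remark}
The solution is the limit of the iterates defined by $v_0:=0$, $Pv_{n+1}=\Ham v_n$, and $v_{n+1}(T,\,\cdot\,)=\varphi$. Applying Lemma~\ref{lem:max} below $n$ times gives the error bound
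\[
 \|v-v_n\|_\infty\le\|v\|_\infty\frac{(4\bar\Lambda T)^n}{n!}.
\]
\end{remark}

\subsection{Verification Theorem}
To return to the control problem, we need the remaining conditions from Assumption~3.1 of \citet{FN}. The statement below is their Theorem~3.3, together with the uniqueness of the maximizers from their Proposition~3.2.

\begin{assumption}[Control Problem]\label{ass:control}
The volatility $\sigma$ is Lipschitz in $x$, uniformly in $t$. For $\pi\in(0,1)$, each $\Lambda^\circ$ is twice continuously differentiable in $\pi$, with
\[
 \epsilon_\circ\,\partial_\pi\Lambda^\circ>0\qquad\text{and}\qquad\Lambda^\circ\,\partial^2_{\pi\pi}\Lambda^\circ<2(\partial_\pi\Lambda^\circ)^2 .
\]
\end{assumption}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let Assumptions~\ref{ass:global} and~\ref{ass:control} hold, and let $V$ be a classical solution to \eqref{eq:HJB}, \eqref{eq:TC}. Then
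\[
 \sup_\pi J(t,p,q,\xi;\pi)=\xi+qp+V(t,p,q).
\]
For $\circ\in S(q)$, the supremum in $H^\circ(t,p;z_\circ(t,p,q))$ has a unique maximizer $\pi^{\circ,*}(t,p,q)$. The strategy $\pi_s^\circ=\pi^{\circ,*}(s,p_s,q_{s-})$, with an arbitrary quote when $\circ\notin S(q_{s-})$, is admissible and optimal.
\end{theorem}

The proof is in Appendix~\ref{app:ver}.

\section{Conclusion}\label{sec:conclusion}
Under the ellipticity and H\"older assumptions of Theorem~\ref{thm:main}, the plain Picard iteration converges in the H\"older norm, and its limit is the unique classical solution. The argument uses just two properties of the Hamiltonian: it is pointwise Lipschitz, and it grows at most linearly in the H\"older norm. The particular form of the quoting problem plays no further role.

\appendix

\section{Auxiliary Results}\label{app:aux}

From now on, $C$ denotes a constant that depends only on the data and may change from line to line. We quote the following theorem on scalar linear equations from \citet[Theorem 9.2.3]{Krylov}, with time reversed; see also \citet[Chapter IV, Theorem 5.1]{LSU}.

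\begin{theorem}[Linear Cauchy Problem]\label{thm:linear}
Let $a,\mu\in C^{\alpha/2,\alpha}(D)$ with $\inf_Da>0$. For all $h\in C^{\alpha/2,\alpha}(D)$ and $\phi\in C^{2+\alpha}(\R)$, there is a unique $w\in C^{1+\alpha/2,2+\alpha}(D)$ with
\[
 \partial_tw+a\,\partial^2_{xx}w+\mu\,\partial_xw=h,\qquad w(T,\,\cdot\,)=\phi .
\]
It satisfies $|w|_{2+\alpha}\le C(|h|_\alpha+|\phi|_{2+\alpha})$, with $C$ independent of $h$ and $\phi$.
\end{theorem}

The estimate is no extra input, as it follows from unique solvability by the open mapping theorem.

We also use three elementary facts. First, $|uw|_\alpha\le|u|_\alpha|w|_\alpha$.

Second, $f$, $f'$, and $g$ are bounded and Lipschitz, and hence lie in $C^\alpha(\R)$. Indeed, integrating $|f''|\le\|g\|_\infty f'$ gives $|f'(x)-f'(y)|\le\|g\|_\infty$ for all $x,y$. As $f$ is bounded, $\inf f'=0$. Thus $f'\le\|g\|_\infty$ and $|f''|\le\|g\|_\infty^2$.

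Third, every $u\in C^{1+\alpha/2,2+\alpha}(D)$ satisfies
\begin{equation}\label{eq:interp}
 |u|_\alpha\le C\,\|u\|_\infty^{1-\alpha}\,|u|_{2+\alpha}^\alpha\le C\,|u|_{2+\alpha}.
\end{equation}
To see this, bound $|u(t,x)-u(s,y)|$ once by $2\|u\|_\infty$ and once by
\[
 (1+\sqrt T)\,|u|_{2+\alpha}\big(|t-s|^{1/2}+|x-y|\big),
\]
and take the geometric mean of the two bounds with weights $1-\alpha$ and $\alpha$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix, Assumptions~\ref{ass:global} and~\ref{ass:holder} hold. We set
\[
 K:=4\bar\Lambda\qquad\text{and}\qquad e_n(t):=\frac{K^n(T-t)^n}{n!}\quad\text{for }n\ge0 .
\]

\subsection{Two Bounds for the Hamiltonian}

\begin{lemma}\label{lem:H}
For all $u_1,u_2\colon D\times\Q\to\R$ and $u\in C^{\alpha/2,\alpha}(D\times\Q)$,
\begin{align}
 |\Ham u_1-\Ham u_2|(t,x,q)&\le K\max_{\bar q\in\Q}|u_1-u_2|(t,x,\bar q),\label{eq:lip}\\
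 |\Ham u|_\alpha&\le C(1+|u|_\alpha).\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
A difference of two suprema is at most the supremum of the absolute differences. This gives \eqref{eq:lip}, since \eqref{eq:H} contains at most two suprema, each involving two values of $u$ multiplied by a factor in $[0,\bar\Lambda]$. It also gives $[\sup_\pi h_\pi]_\alpha\le\sup_\pi[h_\pi]_\alpha$ for any uniformly bounded family $(h_\pi)$. By the product inequality, the first term in \eqref{eq:H} lies in $C^{\alpha/2,\alpha}(D)$, and each function under a supremum has norm at most $C(1+|u|_\alpha)$, uniformly in $\pi$. This proves \eqref{eq:growth}.
\end{proof}

\subsection{A Maximum Principle}

\begin{lemma}\label{lem:max}
For $i=1,2$, let $w_i$ be a classical solution to $Pw_i=\Ham u_i$ with $w_i(T,\,\cdot\,)=\varphi$. If $|u_1-u_2|\le Me_n$ on $D\times\Q$ for some $M\ge0$ and $n\ge0$, then $|w_1-w_2|\le Me_{n+1}$ on $D\times\Q$.
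\end{lemma}

\begin{proof}
Let $\psi(t,x):=e^{\lambda(T-t)}\cosh x$ with $\lambda>\|a\|_\infty(1+\|g\|_\infty)$, so that $P\psi<0$. Fix $q\in\Q$ and $\varepsilon>0$, and consider
\[
 y:=(w_1-w_2)(\,\cdot\,,q)-Me_{n+1}-\varepsilon\psi .
\]
Since $e_{n+1}'=-Ke_n$, the bound \eqref{eq:lip} gives $Py>0$ for $t<T$. As $w_1-w_2$ is bounded, $y\to-\infty$ as $|x|\to\infty$, uniformly in $t$, so $y$ attains its maximum on $D$. At a maximum point with $t<T$, we would have $\partial_ty\le0$, $\partial_xy=0$, and $\partial^2_{xx}y\le0$, and thus $Py\le0$. The maximum is therefore attained at $t=T$, where $y<0$. Now let $\varepsilon\downarrow0$ and exchange the two indices.
\end{proof}

\subsection{Convergence of the Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat \eqref{eq:CP}.

\emph{Uniqueness.} If $v$ and $\tilde v$ are classical solutions, then $|v-\tilde v|\le Me_0$ with $M:=\|v-\tilde v\|_\infty$. By Lemma~\ref{lem:max} and induction, $|v-\tilde v|\le Me_n$ for every $n$. Hence $v=\tilde v$.

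\emph{Existence.} Let $u\in C^{\alpha/2,\alpha}(D\times\Q)$. By \eqref{eq:growth}, Theorem~\ref{thm:linear} applies for each $q$, with $\mu=-ag$ and $h=\Ham u(\,\cdot\,,q)$. It yields a function $\Gamma u\in C^{1+\alpha/2,2+\alpha}(D\times\Q)$ with
\begin{equation}\label{eq:Gamma}
 P(\Gamma u)=\Ham u,\qquad(\Gamma u)(T,\,\cdot\,)=\varphi,\qquad|\Gamma u|_{2+\alpha}\le C(1+|u|_\alpha).
\end{equation}
Put $v_0:=0$ and $v_{n+1}:=\Gamma v_n$. Lemma~\ref{lem:max} and induction give $|v_{n+1}-v_n|\le\|v_1\|_\infty e_n$, so that
\begin{equation}\label{eq:low}
 \|v_{n+1}-v_n\|_\infty\le\|v_1\|_\infty\frac{(KT)^n}{n!}.
\end{equation}
By \eqref{eq:Gamma} and \eqref{eq:interp}, there is a constant $B\ge1$ with $1+|v_{n+1}|_{2+\alpha}\le B(1+|v_n|_{2+\alpha})$ for all $n$. Hence $|v_n|_{2+\alpha}\le B^n$, and
\begin{equation}\label{eq:high}
 |v_{n+1}-v_n|_{2+\alpha}\le2B^{n+1}.
\end{equation}
Inserting \eqref{eq:low} and \eqref{eq:high} into \eqref{eq:interp}, we obtain
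\[
 \sum_{n\ge0}|v_{n+1}-v_n|_\alpha\le C\sum_{n\ge0}\frac{\big((KT)^{1-\alpha}B^\alpha\big)^n}{(n!)^{1-\alpha}}<\infty
\]
by the ratio test. Thus $v_n$ converges in $C^{\alpha/2,\alpha}(D\times\Q)$ to some $v$, and $\Gamma v$ is defined. The case $n=0$ of Lemma~\ref{lem:max} gives
\[
 \|\Gamma v-v_{n+1}\|_\infty\le KT\,\|v-v_n\|_\infty\to0 .
\]
Therefore $v=\Gamma v$. By \eqref{eq:Gamma}, $v$ belongs to $C^{1+\alpha/2,2+\alpha}(D\times\Q)$ and solves \eqref{eq:CP}.
\end{proof}

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
\emph{The maximizers.} Fix $(t,p,z)$ and a side, and consider $\Psi:=\Lambda\,(G-z)$ as a function of $\pi\in[0,1]$. It is continuous, so it has a maximizer. At a critical point in $(0,1)$, we have $G-z=-\Lambda G'/\Lambda'$ and hence
\[
 \Psi''=\Lambda'G'\Big(2-\frac{\Lambda\Lambda''}{(\Lambda')^2}\Big)<0
\]
by Assumption~\ref{ass:control}. Thus $\Psi$ has no local minimum in $(0,1)$, which rules out two distinct maximizers. By joint continuity of $\Psi$, limits of maximizers are maximizers, so the unique maximizer is continuous in $(t,p,z)$.

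The feedback strategy is constructed pathwise, passing through the finitely many atoms of $M^b$ and $M^a$ in $(t,T]\times[0,\bar\Lambda]$ in order. It is predictable, being a Borel function of $(s,p_s,q_{s-})$.

\emph{Optimality.} The case $t=T$ is \eqref{eq:TC}, so let $t<T$. For an arbitrary strategy $\pi$, put
\begin{align*}
 Z_s&:=X_s+q_sp_s+V(s,p_s,q_s)-\gamma\int_t^sq_r^2\varsigma(r,p_r)^2\,dr,\\
 R_s&:=\sum_{\circ\in S(q_{s-})}\Big[H^\circ(s,p_s;z_\circ)-\Delta\Lambda^\circ(s,p_s,\pi_s^\circ)\big(G^\circ(p_s,\pi^\circ_s)-z_\circ\big)\Big]\ge0,
\end{align*}
with $z_\circ$ evaluated at $(s,p_s,q_{s-})$. An execution on side $\circ$ changes $Z$ by $\Delta(G^\circ(p_s,\pi_s^\circ)-z_\circ)$. By It\^o's formula and \eqref{eq:HJB}, the process $Z_s+\int_t^sR_r\,dr$ is therefore a local martingale on $[t,T)$.

Since $V$, $\varsigma$, and $R$ are bounded, this process is dominated by the integrable random variable $|\xi|+C'(1+N^b_T+N^a_T)$ for some constant $C'$. It is thus a martingale. Almost surely, there is no execution at $T$, so letting $s\uparrow T$ and using \eqref{eq:TC} yields
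\[
 J(t,p,q,\xi;\pi)=\E[Z_T]=\xi+qp+V(t,p,q)-\E\int_t^TR_s\,ds .
\]
The last expectation is nonnegative for every strategy and vanishes for the feedback strategy.
\end{proof}

\end{document}
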